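# Low-rank tensors that separate cyclic codes over GF($2^\ell$): Exact rank for long codes, and lower bounds above rate one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidiropoulos, Karakasis and Konar showed that maximum likelihood decoding of a binary code with $M$ parity checks amounts to minimizing a tensor of rank at most $M+1$. Their tensor has one mode per code symbol, and it *separates* the code: every codeword has a smaller entry than every non-codeword. We ask how far the rank of such a tensor can be reduced. For a linear code of length $N$ with $M$ independent checks over GF($2^\ell$), rank $\ell M$ suffices. We prove that this is exactly optimal for every cyclic or maximum distance separable (MDS) code with $N\ge 2\ell M^2$, even if the tensor is the real part of a complex decomposition. For cyclic or MDS codes of rate at least $\frac12+\varepsilon$, we prove a lower bound of $\Omega_\varepsilon\big((\ell M)^{1/7}/\log(\ell M)\big)$, which also holds for tensor trains. The rate threshold is sharp, since some cyclic codes of rate $\frac12$ are separated in rank two. Neither bound can be obtained from a single matrix unfolding.

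## I. Introduction

Many constrained problems can be solved by locating the smallest entry of a low-rank tensor. Sidiropoulos, Karakasis and Konar [1] give closed-form models for several of them, together with gradient methods whose cost per iteration is linear in the rank. Their model for parity check decoding spends one rank-one term on each check, and one on the distance to the received word.

There is reason to suspect that this is wasteful. Over a finite alphabet of integers, any number of integer linear equations can be merged into one equation $\varphi(\mathbf x)=0$. The rank-two tensor $2^{\varphi}+2^{-\varphi}$ then enforces all of them. Likewise, as observed in [1], one complex term enforces a check modulo $2^\ell$, however large $\ell$ is. We show that checks in characteristic two behave differently, even when the factors have unlimited precision.

### A. Prior work

The results we know on low-rank decoding models are constructions. Besides [1], Schmid *et al.* [2] give a tensor train of rank at most $M+2$ for the log-posterior of a systematic binary code, indexed by the information bits. We know of no earlier lower bound for separating tensors of linear codes.

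Separation is a multi-way version of matrix sign-rank, for which counting and spectral bounds are available [3], [4]. These do not help here. For any split of the symbols into two groups, a word is a codeword exactly when its two partial syndromes agree. If the syndromes are numbered by integers, the rank-two matrix $2^{i-j}+2^{j-i}$ separates that unfolding. Unexpected constant-rank representations also exist for related problems [5].

The closest lower bound is due to Basu *et al.* [6], who determine how many monomials are needed to sign-represent a single parity on grids such as $\{1,2\}^n$. We borrow the idea of removing terms through sign-preserving combinations of slices. Monomials on that grid are positive, whereas one of our terms can already compute a parity. Related qualitative questions, about encoding vector spaces over finite fields in ordered structures, appear in model theory [7].

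Our Lemma 2 was suggested by Payan's theorem that cube-like graphs never have chromatic number three [8]. Section IV uses the sampling approach to almost-periodicity of Croot and Sisask [9], combined with Chang's lemma as in Sanders [10]. It also uses the principle that families with few patterns have many almost-periods [11], [12].

### B. Contributions

All lower bounds concern separating tensors with no auxiliary modes. Write $m=\ell M$.

- We reduce the rank in [1] from $M+1$ to $M$. For binary cyclic codes with $N\ge2M^2$, we show that no further term can be saved.
- Over GF($2^\ell$), we show that the optimum is exactly $m$ for cyclic or MDS codes with $N\ge 2\ell M^2$. Thus the roots-of-unity construction of [1], which reads the checks modulo $2^\ell$, has no counterpart for field arithmetic.
- We show that separating the solutions of $x+y+z=0$ in GF$(2)^m$ forces two of the three mode ranks to be $\Omega(m^{1/7}/\log m)$.
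- We deduce the same bound for polyadic and tensor train models of cyclic or MDS codes of rate at least $\frac12+\varepsilon$, and show that it can fail at rate $\frac12$.

We do not determine the optimal exponent at constant rate.

## II. Preliminaries

Let $\mathbb F=\mathrm{GF}(2^\ell)$, let $\mathbf H\in\mathbb F^{M\times N}$ have rank $M\ge1$, and let $\mathcal C=\{\mathbf x:\mathbf H\mathbf x=\mathbf 0\}$. The syndromes form an additive group isomorphic to $G=\mathrm{GF}(2)^m$, with $m=\ell M$. We write $\log$ for $\log_2$, and $c,K$ for positive absolute constants.

A real tensor $\mathcal T$ *has $R$ terms* if
$$\mathcal T(x_1,\dots,x_N)=\operatorname{Re}\sum_{r=1}^R\prod_{n=1}^N\mathbf A_n(x_n,r)$$
for some complex matrices $\mathbf A_n$. A real canonical polyadic decomposition (CPD) of rank $R$ is a special case. The *mode rank* of a mode is the rank of the unfolding of that mode against all others. With $R$ terms, every mode rank is at most $2R$.

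The tensor *separates* a set of indices if, for some $\theta$, it is less than $\theta$ on the set and greater than $\theta$ elsewhere. Let $\rho(\mathcal C)$ be the least number of terms of a tensor on $\mathbb F^N$ that separates $\mathcal C$. Some requirement of this kind is necessary. Anyone who already knows the decoded word can write down a rank-one tensor that is minimized there.

A *$k$-mode sum tensor* is a real tensor on $G^k$ that separates the tuples with sum zero.

For $f:G\to\mathbb R$, let $\|f\|^2=\mathbb E_x f(x)^2$ and $\hat f(\xi)=\mathbb E_x f(x)(-1)^{\xi\cdot x}$. Besides the theorems of Helly and Carathéodory, we use four known results.

- **Bounded differences [13].** Suppose that a function of $s$ independent variables changes by at most $2/s$ when one variable changes. It then deviates from its mean by more than $\gamma$ with probability at most $2e^{-s\gamma^2/2}$.
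- **Sign patterns [14, Sec. 6.2].** For $\Pi\ge n\ge2$, any $\Pi$ real polynomials of degree at most $D$ in $n$ variables realize at most $(50D\Pi/n)^n$ sign vectors in $\{-,0,+\}^\Pi$.
- **Chang's lemma [15].** Let $Y\subseteq G$ have density $\alpha>0$. The $\xi$ with $|\mathbb E_{y\in Y}(-1)^{\xi\cdot y}|>\frac12$ span a space of dimension at most $8\ln(1/\alpha)$.
- **Matroid union [16].** The largest total size of $k$ disjoint linearly independent sets of columns of $\mathbf H$ is $\min_J(N-|J|+k\operatorname{rank}\mathbf H_J)$, where $J$ ranges over sets of columns.

## III. Theory

We first observe that the distance to the received word needs no term of its own.

**Proposition 1.** *Let $\Delta(\mathbf x)=\sum_n\Delta_n(x_n)$ be a finite, non-negative decoding metric. There is a real CPD with $m$ terms that separates $\mathcal C$ and orders the codewords by $\Delta$.*

*Proof.* Let $\sigma_1(\mathbf x),\dots,\sigma_m(\mathbf x)$ be the bits of the syndrome, and set
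$$\mathcal T(\mathbf x)=-\sum_{i=1}^m(-1)^{\sigma_i(\mathbf x)}e^{-\epsilon\Delta(\mathbf x)}.$$
Each $\sigma_i$ is additive in the symbols, so each summand has rank one. A non-codeword has $\mathcal T\ge-(m-1)$. A codeword has $\mathcal T=-me^{-\epsilon\Delta}$, which increases with $\Delta$ and is below $-(m-1)$ for small $\epsilon>0$. ∎

For the lower bounds we work with sum tensors, and return to codes in Section V. Given $w:G^2\to\mathbb R^Q$, say that a nonzero $v\in G$ *cancels* $w$ if, for some $z\in G$, the origin lies in the convex hull of
$$\{w(x,y):x+y=z\}\ \cup\ \{-w(x,y):x+y=z+v\}.\tag{1}$$
If $v$ does not cancel $w$, then for every $z$ the set (1) lies in an open halfspace. Throughout, halfspaces have the origin on their boundary.

**Lemma 1.** *Let $\mathcal T(x_0,x_1,y_1,\dots,x_n,y_n)$ be a sum tensor of the form*
$$\mathcal T=\sum_{i=1}^n\langle w_i(x_i,y_i),t_i\rangle,$$
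*where $t_i$ is any vector function of the variables other than $x_i,y_i$. Then no nonzero $v$ cancels all of $w_1,\dots,w_n$.*

*Proof.* Suppose that $v$ does. For each $i$ we obtain $z_i\in G$ and a nonzero signed measure $\mu_i$ on $G^2$ with $\int w_i\,d\mu_i=0$. This measure is non-negative where $x+y=z_i$, non-positive where $x+y=z_i+v$, and zero elsewhere. Let $\mu_0$ put weight $1$ at $z_0=\sum_{i\ge1}z_i$ and weight $-1$ at $z_0+v$.

The product $\mu=\mu_0\otimes\cdots\otimes\mu_n$ is nonzero, and it annihilates both $\mathcal T$ and the constants. A point of its support has sum $0$ if an even number of its factors are negative, and sum $v$ otherwise. Hence $\mu$ has the sign of $\theta-\mathcal T$ throughout its support. This gives $\int(\theta-\mathcal T)\,d\mu>0$, a contradiction. ∎

A complex term can have arbitrarily many different phases. Nevertheless, one linear condition on $v$ is enough to cancel it.

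**Lemma 2.** *Let $w(x,y)=a(x)b(y)$ with $a,b:G\to\mathbb C\setminus\{0\}$, and identify $\mathbb C$ with $\mathbb R^2$. There is a linear map $\lambda:G\to\mathrm{GF}(2)$ such that every nonzero $v\in\ker\lambda$ cancels $w$.*

*Proof.* Using principal arguments, define
$$\phi(x,y)=\arg\frac{w(x,y)}{w(x+y,0)},\qquad\bar\phi(x)=\mathbb E_y\,\phi(x,y).$$
Suppose that $v\neq0$ does not cancel $w$, and put $\delta(x)=\arg(-a(x+v)/a(x))$. For any $x,y$, the four numbers
$$w(x+y,0),\quad w(x,y),\quad-w(x+y+v,0),\quad-w(x+v,y)$$
lie in one open half-plane. There, principal arguments of ratios lie in $(-\pi,\pi)$ and add without wrapping. Passing from the first number to the last through each of the middle two gives
$$\phi(x,y)+\delta(x)=\delta(x+y)+\phi(x+v,y).$$
Since $\delta(x+v)=-\delta(x)$, the mean of $\delta$ is zero. Averaging over $y$ therefore yields $\delta(x)=\bar\phi(x+v)-\bar\phi(x)$.

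The function $\tilde a(x)=e^{-\mathrm i\bar\phi(x)}a(x)/|a(x)|$ does not depend on $v$. We have shown that $\tilde a(\cdot+v)=-\tilde a$ whenever $v$ fails to cancel $w$. The $v$ with $\tilde a(\cdot+v)=\pm\tilde a$ form a subspace, on which the sign is a character. Extend it to a character $(-1)^\lambda$ of $G$. Then $\lambda(v)=1$ for every non-cancelling $v$. ∎

**Theorem 1.** *A $k$-mode sum tensor has at least $\min(m,k/2)$ terms.*

*Proof.* Suppose that it has $R<m$ terms and that $k\ge2R+1$. Fix surplus variables at zero, so that $2R+1$ remain. Separation is a strict condition, so we may perturb the factors to make all their entries nonzero.

Assign the pair $(x_r,y_r)$ to term $r$, and let $w_r$ be the product of that term's factors in these two modes. Lemma 2 gives $R<m$ linear maps, whose kernels share a nonzero $v$. This $v$ cancels every $w_r$, contradicting Lemma 1. ∎

With fewer modes, one pair of variables must cancel many terms at once. The next result, proved in Section IV, shows that this is possible.

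**Proposition 2.** *Let $m\ge2$ and $P,Q\ge1$. Let $b:G\to\mathbb R^P$, and consider any family of maps*
$$w_i(x,y)=\mathbf B_i(x)b(y),\qquad \mathbf B_i(x)\in\mathbb R^{Q\times P}.$$
*If no nonzero $v$ cancels all of them, then $m\le KPQ^6\log^4m$.*

**Theorem 2.** *Let $m\ge2$.*

*(a) At least two mode ranks of a three-mode sum tensor are at least $c\,m^{1/7}/\log m$.*

*(b) For $3\le k\le2m$, a $k$-mode sum tensor has at least $c\,k^{6/7}m^{1/7}/\log m$ terms.*

*Proof.* (a) Take any two modes. Call their variables $x_0,y$ and their ranks $Q,P$. Choosing bases in these modes gives
$$\mathcal T(x_0,x,y)=\langle\mathbf B(x)b(y),t(x_0)\rangle.$$
Lemma 1 and Proposition 2 give $m\le K\max(P,Q)^7\log^4m$. So at most one mode rank is below the stated bound.

(b) Let $n=\lfloor(k-1)/2\rfloor\ge k/4$, and fix a surplus variable at zero if there is one. Split the $R$ terms into $n$ groups of size at most $\lceil R/n\rceil$, and assign $(x_i,y_i)$ to group $i$. For each term of that group, multiply its factors in these two modes. Let $w_i$ list the real and imaginary parts of these products, padded with zeros.

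Let $b(y)$ list, for all $R$ terms, the real and imaginary parts of the factor in the assigned $y$-mode. Then $w_i(x,y)=\mathbf B_i(x)b(y)$, with $P=2R$ and $Q=2\lceil R/n\rceil$. Theorem 1 gives $R\ge k/2\ge n$, so $Q\le16R/k$. Lemma 1 and Proposition 2 now give $m=O(R^7k^{-6}\log^4m)$. ∎

## IV. Methods

We now prove Proposition 2. The entries of $w_i$ may have vastly different magnitudes, so we replace them by a bounded statistic based on Tukey depth. This produces, for each $v\ne0$, a function on $G$ that changes sign under translation by $v$. We show that any $m$ of these functions have spectra concentrated on a common small subspace. We then choose the directions $v$ so that this subspace must be large.

### A. An odd statistic of a point cloud

Let $S=(d_1,\dots,d_s)$ be a list of points in $\mathbb R^Q$. The *depth* of a point $p$ is the least fraction of the list whose removal leaves a convex hull not containing $p$. Thus, for integers $0\le j<s$,
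$$\operatorname{dep}_S(p)>j/s\iff p\in\bigcap_{|J|=s-j}\operatorname{conv}(S_J).\tag{2}$$
For $1\le q\le Q$, define
$$L_q^\pm=\{p:\ p_1=\dots=p_{q-1}=0,\ \pm p_q\ge0\},$$
$$g_q^\pm(S)=\max_{p\in L_q^\pm}\operatorname{dep}_S(p),\qquad\psi_q=g_q^+-g_q^-.$$

**Lemma 3.** *The statistics $\psi_q$ have the following properties.*

*(a) $|\psi_q|\le1$ and $\psi_q(-S)=-\psi_q(S)$. Replacing one point changes $\psi_q$ by at most $2/s$.*

*(b) If $S$ lies in an open halfspace, then $\sum_q|\psi_q(S)|\ge1/(Q+1)$.*

*(c) Let $t=(Q+1)^2$. Each $\psi_q(S)$ is determined by the signs of a fixed family of at most $(8s)^t$ polynomials, of degree at most $t$, in the coordinates of $S$.*

*Proof.* (a) Depth lies in $[0,1]$ and is unchanged when both $S$ and $p$ are negated. It changes by at most $1/s$ when one point is replaced.

(b) Let $h_q$ be the largest depth on $\{p:p_1=\dots=p_q=0\}$. Clearly $\max(g_q^+,g_q^-)=h_{q-1}$ and $\min(g_q^+,g_q^-)\ge h_q$. A segment joining maximizers in $L_q^+$ and $L_q^-$ meets $p_q=0$, and the sets in (2) are convex. Hence $\min(g_q^+,g_q^-)=h_q$, and
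$$\sum_q|\psi_q(S)|=h_0-h_Q.$$
Here $h_Q=\operatorname{dep}_S(0)=0$.

To bound $h_0$ we use the usual centerpoint argument. For $j=\lceil s/(Q+1)\rceil-1$, any $Q+1$ of the index sets in (2) share an index. By Helly's theorem the intersection in (2) is nonempty, so $h_0\ge(j+1)/s\ge1/(Q+1)$.

(c) By (2) and Helly's theorem, $g_q^\pm>j/s$ exactly when every $Q+1$ of the sets $L_q^\pm\cap\operatorname{conv}(S_J)$, $|J|=s-j$, intersect. By Carathéodory's theorem, $\psi_q$ is therefore determined by which of the conditions
$$L_q^\pm\cap\operatorname{conv}(S_{I_0})\cap\dots\cap\operatorname{conv}(S_{I_Q})\ne\emptyset$$
hold, where each $I_a$ is a $(Q+1)$-tuple of indices. There are at most $2s^t$ such conditions.

Each condition asks whether a system $\mathbf E\mathbf u=\mathbf e$, $\mathbf u\ge0$, is feasible. The unknowns are $t$ convex weights and one slack variable. There are at most $(Q+1)+Q^2+Q=t$ equations, whose entries are constants or signed coordinates of $S$.

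A feasible system has a solution supported on linearly independent columns. By Cramer's rule, feasibility is thus determined by the signs of the minors of $[\mathbf E\ \mathbf e]$. There are at most $2^{2t+2}$ minors, each of degree at most $t$. Since $t\ge4$, the total is at most $2s^t2^{2t+2}\le(8s)^t$. ∎

### B. One function for each direction

Assume the hypothesis of Proposition 2. We may suppose that $P,Q\le m$, since otherwise the conclusion is immediate. Set
$$\tau=\lfloor\log m\rfloor,\quad\eta=\frac1{\tau+2},\quad\sigma=\frac1{Q(Q+1)},\quad\gamma^2=\frac{\eta\sigma^2}{100},\quad s=\Big\lceil\frac2{\gamma^2}\ln\frac{4m}{\gamma^2}\Big\rceil.$$
Then $s=O(Q^4\log^2m)$ and $\log s=O(\log m)$.

For each $v\ne0$, choose a map $w_i$ that $v$ does not cancel, and put
$$d_v(x,y)=w_i(x,y)-w_i(x+v,y).$$
This vector is linear in $b(y)$, and $d_v(x+v,y)=-d_v(x,y)$. For each $z$, the vectors $d_v(z+y,y)$ are sums of two members of (1). They therefore lie in a common open halfspace.

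Draw $y_1,\dots,y_s$ independently and uniformly from $G$, and let
$$S_v(z)=\big(d_v(z+y_j,y_j)\big)_{j=1}^s.$$
By Lemma 3(b) and Cauchy–Schwarz, $\sum_q\psi_q(S_v(z))^2\ge Q\sigma^2$ always. Fix $q=q(v)$ for which $\psi_q(S_v(z))^2$ has mean at least $\sigma^2$ over $z$ and the sample. Define
$$f_v(z)=\mathbb E_{y_1,\dots,y_s}\,\psi_{q(v)}(S_v(z)).$$
For every $z$, the bounded differences inequality gives
$$\Pr\big[\,|\psi_{q(v)}(S_v(z))-f_v(z)|>\gamma\,\big]\le\frac{\gamma^2}{2m}.\tag{3}$$
The variance at each $z$ is thus at most $\gamma^2+4\gamma^2/(2m)\le2\gamma^2$. Hence
$$\|f_v\|^2\ge\sigma^2-2\gamma^2\ge\sigma^2/2.\tag{4}$$

Let $\nu_v(\xi)=\hat f_v(\xi)^2/\|f_v\|^2$. By Parseval's identity, this is a probability distribution. Lemma 3(a) gives $f_v(z+v)=-f_v(z)$, so
$$\nu_v\text{ is supported on }\{\xi:\xi\cdot v=1\}.\tag{5}$$

### C. A common subspace for the spectra

**Lemma 4.** *There is a number $\kappa=O(PQ^6\log^3m)$ with the following property. For every set $V$ of at most $m$ nonzero vectors, some subspace $\Gamma$ of dimension at most $\kappa$ satisfies $\nu_v(\Gamma)\ge1-\eta$ for all $v\in V$.*

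*Proof.* For $u_1,\dots,u_s\in G$, define
$$\Phi_v(x,y)=\psi_{q(v)}\Big(\big(d_v(x+u_j,y+u_j)\big)_{j=1}^s\Big).$$
For fixed $x,y$ and independent uniform $u_j$, the list on the right is distributed as $S_v(x+y)$. Call $y$ *good* if
$$\sum_{v\in V}\Pr_x\big[\,|\Phi_v(x,y)-f_v(x+y)|>\gamma\,\big]\le\gamma^2.$$
By (3), the left side has mean at most $\gamma^2/2$ over $y$ and the $u_j$. By Markov's inequality, we can fix the $u_j$ so that at least half of all $y$ are good. For good $y$ and $v\in V$,
$$\|\Phi_v(\cdot,y)-f_v(\cdot+y)\|^2\le5\gamma^2.\tag{6}$$

Next draw a list $X$ of $\lceil2m/\gamma^2\rceil$ independent uniform elements of $G$. Consider the triples $(v,y,y')$, with $v\in V$, for which $\Phi_v(\cdot,y)$ and $\Phi_v(\cdot,y')$ differ on more than a $\gamma^2$ fraction of $G$. For each such triple, the two functions agree on $X$ with probability at most $e^{-2m}$. Since $m4^me^{-2m}<1$, we can fix $X$ so that this happens for none of them.

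We now count the arrays $(\Phi_v(x,y))_{v\in V,\,x\in X}$ that arise as $y$ varies. For fixed $v$ and $x$, the points $d_v(x+u_j,y+u_j)$ are linear in the vector
$$\big(b(y+u_1),\dots,b(y+u_s)\big)\in\mathbb R^{sP}.$$
The same vector serves for all $v$ and $x$. By Lemma 3(c), the array is determined by the signs of at most $\Pi=m|X|(8s)^t$ polynomials of degree at most $t$ in this vector. The number of arrays is therefore at most
$$(50t\Pi)^{sP}=\exp\big(O(sPQ^2\log m)\big).$$
Consequently, some set $Y$ of good elements shares one array and has density $\alpha$ with $\ln(1/\alpha)=O(PQ^6\log^3m)$.

For $y,y'\in Y$ and $v\in V$, the choice of $X$ gives $\|\Phi_v(\cdot,y)-\Phi_v(\cdot,y')\|\le2\gamma$. Together with (6), this yields
$$\|f_v(\cdot+y)-f_v(\cdot+y')\|\le(2+2\sqrt5)\gamma<7\gamma.$$
Put $\beta(\xi)=\mathbb E_{y\in Y}(-1)^{\xi\cdot y}$. Squaring, averaging over $y,y'\in Y$, and applying Parseval's identity gives
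$$\sum_\xi2\big(1-\beta(\xi)^2\big)\hat f_v(\xi)^2\le49\gamma^2.$$
Let $\Gamma$ be the span of the $\xi$ with $|\beta(\xi)|>\frac12$. Chang's lemma gives $\dim\Gamma\le8\ln(1/\alpha)$. Outside $\Gamma$ we have $2(1-\beta^2)\ge\frac32$. Using (4), we conclude that
$$\sum_{\xi\notin\Gamma}\hat f_v(\xi)^2\le33\gamma^2\le\eta\|f_v\|^2.\qquad∎$$

### D. Proof of Proposition 2

We claim that, for $0\le j\le\tau$, every subspace $W\subseteq G$ with $\dim W>j\kappa$ contains nonzero vectors $v_1,\dots,v_{2^j}$ such that
$$\nu_{v_i}\{\xi:\ \xi\cdot v_{i'}=0\text{ for all }i'>i\}\ge1-j\eta\quad\text{for every }i.\tag{7}$$
For $j=0$, any nonzero vector of $W$ will do.

For $j\ge1$, choose the first half of the list in $W$ by induction, and apply Lemma 4 to it to obtain $\Gamma$. Since $\dim(W\cap\Gamma^\perp)>(j-1)\kappa$, induction supplies a second half inside $W\cap\Gamma^\perp$. Every $\xi\in\Gamma$ annihilates this second half. Appending it therefore lowers each probability in (7) for the first half by at most $\eta$. This proves the claim.

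If $m\le\tau\kappa$, we are done. Otherwise take $W=G$ and $j=\tau$, and apply Lemma 4 to the whole list, which has $2^\tau\le m$ members. Let $\Gamma$ be the resulting subspace. Since $(\tau+1)\eta<1$, (5) and (7) give vectors $\xi_i\in\Gamma$ with
$$\xi_i\cdot v_i=1,\qquad\xi_i\cdot v_{i'}=0\quad(i'>i).$$
These vectors are linearly independent, so $\kappa\ge2^\tau>m/2$. In either case,
$$m\le\max(\tau,2)\,\kappa=O(PQ^6\log^4m).\qquad∎$$

## V. Which codes require high rank?

Call $\mathcal C$ *balanced* if $\operatorname{rank}\mathbf H_J\ge|J|M/N$ for every set $J$ of columns. MDS codes are balanced, because any $M$ columns are independent.

So is every code whose permutation automorphisms act transitively on the positions, and in particular every cyclic code. Indeed, a random automorphism sends a fixed column basis to a basis that meets $J$ in $|J|M/N$ positions on average.

**Lemma 5.** *Suppose that the spans of $k$ disjoint sets of columns of $\mathbf H$ contain a common additive subgroup $G'\ne\{0\}$. Every tensor separating $\mathcal C$ then yields a $k$-mode sum tensor over $G'$ with no more terms.*

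*Proof.* For each of the $k$ sets and each $u\in G'$, fix an assignment of its symbols with partial syndrome $u$. Set all remaining symbols to zero. The word assembled from $u_1,\dots,u_k$ is a codeword exactly when $\sum_iu_i=0$. Each term restricts to a product of functions of the separate $u_i$. ∎

### A. Long codes

**Theorem 3.** *If $\mathcal C$ is balanced and $N\ge(2\ell M-1)M$, then $\rho(\mathcal C)=\ell M$.*

*Proof.* For a balanced code and any $J$,
$$N-|J|+k\operatorname{rank}\mathbf H_J\ \ge\ N-|J|+\frac{k|J|M}{N}\ \ge\ \min(N,kM).\tag{8}$$
By matroid union, $\mathbf H$ has $k$ disjoint column bases whenever $kM\le N$. Take $k=2m-1$. Lemma 5 and Theorem 1 give $\rho(\mathcal C)\ge m-\frac12$, and hence $\rho(\mathcal C)\ge m$. Proposition 1 gives the reverse inequality. ∎

This covers binary Hamming codes with $M\ge7$, binary BCH codes with $N\ge 2M^2$, and Reed–Solomon codes over GF($2^\ell$) with $N\ge2\ell M^2$.

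**Remark 1.** The single check $x_1+\dots+x_N=0$ over GF($2^\ell$) needs exactly $\ell$ terms once $N\ge2\ell-1$. The same check modulo $2^\ell$ needs one term [1].

### B. Codes of rate above one half

**Theorem 4.** *Let $\mathcal C$ be balanced, and suppose that $g=\ell\min(M,N-2M)\ge2$.*

*(a) We have $\rho(\mathcal C)\ge c\,g^{1/7}/\log g$.*

*(b) If $k=\lfloor N/M\rfloor$ satisfies $3\le k\le2m$, then $\rho(\mathcal C)\ge c\,k^{6/7}m^{1/7}/\log m$.*

*(c) Let $\mathcal C$ be cyclic or MDS, with modes in the natural order. A tensor train separating $\mathcal C$ has largest bond rank $R\ge c\,g^{1/7}/\log g$. For a tensor ring, the same bound holds for $R^2$.*

*Proof.* (a) By (8), there are three disjoint independent sets of columns of total size at least $\min(N,3M)$. Their spans in $\mathbb F^M$ intersect in dimension at least $\min(N,3M)-2M$. The intersection thus contains a copy of GF$(2)^g$. Apply Lemma 5 and Theorem 2(a), recalling that $R$ terms give mode ranks at most $2R$.

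(b) By (8), there are $k$ disjoint column bases. Apply Lemma 5 and Theorem 2(b).

(c) Any $M$ consecutive columns are independent. For cyclic codes, this holds because the generator polynomial has degree $M$. Apply the construction of Lemma 5 to the first $M$ positions, the next $M$, and the rest. Their spans intersect in a copy of GF$(2)^g$.

The first and third mode ranks of the resulting sum tensor are at most $R$ for a train, and at most $R^2$ for a ring. Theorem 2(a) applies to at least one of them. ∎

At rate at least $\frac12+\varepsilon$ we have $N-2M\ge4\varepsilon M$, so $g=\Omega_\varepsilon(m)$. This gives the bound stated in the abstract.

### C. Rate exactly one half

**Proposition 3.** *For all $\ell$ and $M$, some cyclic code of length $2M$ with $M$ independent checks is separated by a non-negative CPD with two terms.*

*Proof.* The code $\{(\mathbf u,\mathbf u):\mathbf u\in\mathbb F^M\}$ is cyclic. Fix a bijection $\iota:\mathbb F\to\{0,\dots,2^\ell-1\}$. The map $\varphi(\mathbf u)=\sum_n2^{\ell n}\iota(u_n)$ is injective. As in the partition construction of [1], take
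$$\mathcal T(\mathbf u,\mathbf u')=2^{\varphi(\mathbf u)-\varphi(\mathbf u')}+2^{\varphi(\mathbf u')-\varphi(\mathbf u)}.$$
Both summands have rank one. Their sum equals $2$ on the code and exceeds $2$ elsewhere. ∎

## VI. Conclusions

Among separating tensors with one mode per symbol, the decoding model of [1] can be improved by exactly one term for binary cyclic codes with $N\ge2M^2$. For long balanced codes over GF($2^\ell$), every check costs $\ell$ terms. For cyclic codes at any fixed rate above one half, the rank must still grow polynomially with the number of checks, although each unfolding can be separated in rank two.

Two questions remain open. The first is whether three-mode sum tensors need $\Omega(m)$ terms, which would make Proposition 1 optimal up to a constant for balanced codes at every fixed rate above one half. The second concerns codes of rate at most one half, including those in the experiments of [1]. Proposition 3 shows that a lower bound for them must use more than balance.
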